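# Exact $\ell_\infty$-Rates of the MLE in the BTL Model under General Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shrotriya and Rinaldo bounded the $\ell_\infty$ error of the regularized maximum likelihood estimator (MLE) in the Bradley-Terry-Luce (BTL) model. Their bound involves the number $n$ of items, the number $L$ of comparisons per edge, the penalty $\rho$, the algebraic connectivity $\lambda_2$ and the extreme degrees $n_{\min},n_{\max}$. We determine the worst-case error as a function of $n,L,\rho,\lambda_2$ and $n_{\min}$, up to universal constants and including all logarithmic factors, for scores of range at most one. The upper bound holds for arbitrary scores and does not involve $n_{\max}$. The lower bound is attained on nearly regular graphs. The best previous explicit bounds require $L\lambda_2\gg\log^2n$ for uniform consistency. We show that $L\sqrt{n_{\min}\lambda_2}\gg\log n$ is enough, so that $L\lambda_2$ may vanish polynomially, and that this threshold is exact over a wide range of parameters.

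## 1 Introduction

A ranking built from pairwise comparisons is reliable only if every item's score is estimated accurately. This makes the $\ell_\infty$ loss the natural criterion. In the BTL model (Bradley and Terry, 1952), the scores form a vector $\theta^*\in\mathbb R^n$ with $\mathbf 1^\top\theta^*=0$. Item $i$ beats item $j$ with probability $\psi(\theta_i^*-\theta_j^*)$, where $\psi(u)=1/(1+e^{-u})$.

**General pairwise comparison graphs**

The compared pairs are the edges of a connected simple graph $G=([n],E)$. Each edge is compared $L$ times, and all outcomes are independent. Let $\mathcal L$ be the unnormalized Laplacian of $G$, $\lambda_2$ its second smallest eigenvalue, and $n_{\min},n_{\max}$ its extreme degrees. Put
$$\kappa=\max_{i,j}|\theta_i^*-\theta_j^*|,\qquad \kappa_E=\max_{(i,j)\in E}|\theta_i^*-\theta_j^*|,\qquad \omega=e^{\kappa_E}.$$

**Core questions of interest**

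Let $\hat\theta_\rho$ be the MLE with ridge penalty $\rho$. Omitting a lower-order term, Theorem 1 of Li et al. (2022) states that with high probability
$$\|\hat\theta_\rho-\theta^*\|_\infty\lesssim\frac{\omega^2}{\lambda_2}\frac{n_{\max}}{n_{\min}}\Big(\sqrt{\frac nL}+\rho\kappa\sqrt{\frac n{n_{\max}}}\Big)+\frac\omega{\lambda_2}\sqrt{\frac{n_{\max}\log n}L},\tag{1}$$
provided the right side is small. They note that (1) is loose on sparse or irregular graphs, and leave the optimal bounds open.

> **Core questions:** What is the best possible right side in (1)? In particular, how weakly connected can the graph be before the MLE stops being uniformly consistent?

**Relevant and related literature**

For Erdős-Rényi graphs the optimal rate is due to Chen et al. (2019, 2022). Hendrickx et al. (2019) brought effective resistance into the analysis of general graphs. Chen (2023) bounded the pairwise errors of the MLE by resistances, under a compatibility condition that must be checked on every edge. Yang et al. (2024) gave a spectral sufficient condition for it.

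The closest results are two recent ones, which we quote for bounded $\kappa$. Yang and Ma (2026) prove the bound $\log^{3/2}n/\sqrt{L\lambda_2}$. Han et al. (2026) assume $L\lambda_2\gg\log^2n$ and bound each pairwise error by a resistance term plus $\log^2n/(L\lambda_2)$. Like (1), both bounds tend to zero only if $L\lambda_2\to\infty$.

**Contributions**

- **Upper bounds.** We replace (1) by a four-term bound that is never larger in order, is free of $n_{\max}$, and holds for all $\rho\ge0$ with no upper limit on $L$.
- **Lower bounds.** For $\kappa\le1$, all four terms are necessary, including their logarithms.
- **Tournament design.** Optimal accuracy needs only $\lambda_2\gtrsim1+(\log n)/L$, however large the degrees are.

**Organization of the paper**

Sections 2 and 3 state the upper and lower bounds, and Section 4 applies them to scheduling. The proofs are in the Appendix.

**Notation**

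The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are universal. We write $x_{ij}=\mathbf e_i-\mathbf e_j$ and $\operatorname{osc}(g)=\max g-\min g$. For an oriented edge $e=(i,j)$, set $x_e=x_{ij}$ and $\nabla_eg=g_i-g_j$. The sets $E(S)$ and $\partial S$ contain the edges with two endpoints and one endpoint in $S$, respectively.

## 2 Upper bounds

Let $\bar y_e$ be the fraction of the comparisons on $e=(i,j)$ won by $i$. For $\rho\ge0$, define
$$\hat\theta_\rho=\operatorname*{argmin}_{\mathbf 1^\top\theta=0}\ \sum_{e\in E}\big[\log(1+\exp(\nabla_e\theta))-\bar y_e\nabla_e\theta\big]+\frac\rho2\|\theta\|_2^2.\tag{2}$$
If no minimizer exists, we regard the error as infinite.

Fix an integer $1\le d<n$ and a real $\lambda\in[d/n^2,2d]$. Let $\mathbb G(n,d,\lambda)$ be the class of simple graphs on $[n]$ with $n_{\min}\ge d$ and $\lambda_2\ge\lambda$. Every connected graph is covered by the choice $d=n_{\min}$, $\lambda=\lambda_2$. Indeed, $\lambda_2\le2n_{\min}$ (Fiedler, 1973), $\lambda_2\ge4/(n\operatorname{diam}G)$ (Mohar, 1991), and $\operatorname{diam}G\le3n/n_{\min}$. Set
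$$\mu=d\lambda,\qquad\Lambda_1=\log\Big(2+\frac nd\min\{1,\sqrt\mu\}\Big),\qquad\Lambda_2=\log\Big(2+n\min\big\{1,\omega\sqrt{\lambda/d^3}\big\}\Big).$$
Both logarithms are at most $\log(n+2)$.

**Theorem 1.** *Let $G\in\mathbb G(n,d,\lambda)$, $\rho\ge0$ and $t\ge1$, and define*
$$\mathcal E(t)=\underbrace{\sqrt{\frac{\omega(\log n+t)}{Ld}}}_{T_1}+\underbrace{\sqrt{\frac{\omega(\Lambda_1+t)}{L\max\{\mu,\sqrt\mu\}}}}_{T_2}+\underbrace{\frac{\omega\Lambda_2}{L\sqrt\mu}}_{T_3}+\underbrace{\frac{\omega\rho\kappa\Lambda_1}{\lambda}}_{T_4}.$$
*If $\mathcal E(t)\le c$, then on an event $\mathcal A$ of probability at least $1-6e^{-t}$, the estimator exists, is unique, and satisfies*
$$\|\hat\theta_\rho-\theta^*\|_\infty\le C\,\mathcal E(t).$$
*Moreover, $\mathbb E[\|\hat\theta_\rho-\theta^*\|_2^2\mathbf 1_{\mathcal A}]\le Cn\mathcal E_0^2$, where $\mathcal E_0$ is $\mathcal E(1)$ with $\log n,\Lambda_1,\Lambda_2$ replaced by $1$.*

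There is also a version for individual pairs. Let $\mathcal I=L\sum_e\psi'(\nabla_e\theta^*)x_ex_e^\top$ be the Fisher information, and let $\Omega_{ij}=x_{ij}^\top\mathcal I^\dagger x_{ij}$ be the Cramér-Rao variance.

**Corollary 2.** *Suppose $\Delta:=\omega\log n/(L\sqrt{d\lambda})+T_4\le c$. With probability at least $1-n^{-5}$, for all $i,j$,*
$$|x_{ij}^\top(\hat\theta_\rho-\theta^*)|\lesssim\sqrt{\Omega_{ij}\log n}+\Delta.$$

The proof replaces the likelihood by a strongly convex surrogate. We show that the surrogate estimator has sub-Gaussian increments in the resistance metric. We then bound its bias by a sum over edges of current times resistance. The main new step is a sharp estimate of this sum. It rests on two facts: vertices that are far apart in resistance have many private neighbors, and Foster's theorem extends to nets.

Surrogate localization and level-set truncation of voltages were used for this model by Han et al. (2026). The current-resistance sum already appears in Chen (2023).

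**Interpretation of key terms**

- $T_1$ is the noise in one item's own comparisons.
- $T_2$ is the noise across bottlenecks. In a simple graph, a poorly connected set contains at least about $d$ items. This is why $d\lambda$ appears in place of $\lambda$.
- $T_3$ is the second-order bias of the likelihood equations, accumulated along paths.
- $T_4$ is the shrinkage caused by the penalty.

**Remark 3.** Suppose edge $e$ has $L_e\ge L$ comparisons, and its term in (2) is weighted by $L_e/L$. Then both results hold with $\Lambda_2$ replaced by $\log(n+2)$.

### 2.1 Comparison to other work

Take $d=n_{\min}$, $\lambda=\lambda_2$ and $t\asymp\log n$. Since $\lambda\le2d$, the sum $T_1+T_2$ is at most of the order of the last term of (1). Since $\Lambda_2\lesssim\sqrt n$ and $\Lambda_1\lesssim\sqrt{n/d}$, the sum $T_3+T_4$ is at most of the order of the first term. The table compares our result with later work, for bounded $\kappa$ and $\rho=0$.

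| Reference | Condition | Bound on the error for pair $(i,j)$ |
|---|---|---|
| Yang and Ma (2026) | $L\lambda_2\gtrsim\log n$ | $\log^{3/2}n/\sqrt{L\lambda_2}$ |
| Han et al. (2026) | $L\lambda_2\gg\log^2n$ | $\sqrt{\Omega_{ij}\log n}+\log^2n/(L\lambda_2)$ |
| **Corollary 2** | $L\sqrt{n_{\min}\lambda_2}\gtrsim\log n$ | $\sqrt{\Omega_{ij}\log n}+\log n/(L\sqrt{n_{\min}\lambda_2})$ |

Both the condition and the remainder of Han et al. improve by the factor $\sqrt{n_{\min}/\lambda_2}\,\log n$, which can be as large as $n\log n$. Those two papers also treat arbitrary comparison counts through a count-weighted spectral gap. Our comparison is in the equal-count setting of Li et al.

The resistance scale behind $T_1$ and $T_2$ has precedents. Han et al. (2026, Proposition 1) bound resistances by $2(1+1/\lambda_2)/n_{\min}$. Oliveira and Peres (2019) bound them by $C\sqrt{t_{\rm rel}}/n_{\min}$, where $t_{\rm rel}$ is the relaxation time of the lazy random walk.

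### 2.2 Special cases of graph topologies

For bounded $\kappa$, each general theorem gives uniform consistency when $L$ grows faster than the entry shown. The $k$-Cayley graph joins vertices within cyclic distance $k$.

| Graph | Order of $(n_{\min},\lambda_2)$ | Bound (1) | Han et al. | **Theorem 1** |
|---|---|---|---|---|
| Star | $(1,1)$ | $n^3$ | $\log^2n$ | $\log n$ |
| Path, cycle | $(1,n^{-2})$ | $n^5$ | $n^2\log^2n$ | $n$ |
| Barbell | $(n,n^{-1})$ | $n^3$ | $n\log^2n$ | $1$ |
| $k$-Cayley | $(k,k^3/n^2)$ | $n^4(n+k\log n)/k^6$ | $n^2\log^2n/k^3$ | $n\log n/k^2$ |

Li et al. treated paths and stars separately, using the closed form of the MLE on trees. Theorem 1 recovers their rate for the star and removes the logarithm from their rate for the path. When $\lambda_2\asymp n_{\min}$ it gives the Erdős-Rényi rate $\sqrt{\log n/(Ln_{\min})}$. The choice $\lambda=d/n^2$ gives a bound with no spectral quantity.

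**Corollary 4.** *Let $G$ be any connected graph, $\kappa_E\le1$, $t\ge1$ and $Ln_{\min}\ge Ctn$. Then $\|\hat\theta_0-\theta^*\|_\infty\lesssim\sqrt{tn/(Ln_{\min})}$ with probability at least $1-6e^{-t}$.*

## 3 Lower bounds

For an estimator $\tilde\theta$, define
$$\operatorname{Risk}(\tilde\theta,G)=\sup_{\theta^*:\ \kappa\le1}\mathbb E\min\{1,\|\tilde\theta-\theta^*\|_\infty\}.$$
In this section, $T_1,\dots,T_4$ are evaluated at $\omega=\kappa=t=1$.

**Theorem 5.** *There is a universal $C_0$ such that the following holds whenever $n\ge C_0d$, $\lambda\in[d/n^2,2d]$ and $L\ge1$. Write $\mathbb G=\mathbb G(n,d,\lambda)$, and let $\mathbb G_0$ consist of its members with $n_{\max}\le C_0d$.*

*(i) Some $G\in\mathbb G_0$ satisfies $\inf_{\tilde\theta}\operatorname{Risk}(\tilde\theta,G)\gtrsim\min\{1,T_1+T_2\}$.*

*(ii) For every $\rho\ge0$,*
$$\max_{G\in\mathbb G_0}\operatorname{Risk}(\hat\theta_\rho,G)\asymp\max_{G\in\mathbb G}\operatorname{Risk}(\hat\theta_\rho,G)\asymp\min\{1,T_1+T_2+T_3+T_4\}.$$

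Part (ii) answers the first core question and has three further consequences.

- Assuming $n_{\max}\asymp n_{\min}$ does not improve the worst-case rate.
- The bias can dominate. For $L=\lambda=1$ and $d=\lfloor\sqrt n\rfloor$, the worst-case risk of $\hat\theta_0$ is of order $\log n/\sqrt d$, whereas $T_1+T_2\asymp\sqrt{\log n/d}$.
- No penalty improves on $\rho=0$ in the worst case. The choice $\rho\asymp\sqrt{d/L}$, which corresponds to the tuning of Li et al., forces a worst-case risk of order at least $\min\{1,\Lambda_1\sqrt{d/L}/\lambda\}$.

We always have $T_1^2+T_2^2\lesssim\log n/(L\sqrt\mu)$. The second question therefore has a simple answer whenever $\Lambda_2\asymp\log n$.

**Corollary 6.** *Fix $\epsilon\in(0,1)$. In the setting of Theorem 5, let $n\to\infty$ with $\lambda\ge d^3n^{\epsilon-2}$. The worst-case risk of $\hat\theta_0$ over $\mathbb G$ tends to zero if and only if $L\sqrt{d\lambda}/\log n\to\infty$.*

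## 4 Implications for tournament design

Consider a nearly regular schedule with $N_{\rm comp}=L|E|\ge Cn\log n$ games, and let $\kappa\le1$. The single-item perturbations in the proof of Theorem 5(i) show that every estimator has risk at least of order $\sqrt{n\log n/N_{\rm comp}}$. By Theorem 1, $\hat\theta_0$ attains this order once $\lambda_2\gtrsim1+(\log n)/L$.

For example, divide the teams into divisions of size $b$, each playing a single round robin. Arrange the divisions on a bounded-degree expander. Let $p\le b$ representatives of each division play the representatives of each adjacent division once. The argument of Lemma 13, without the tree, gives $\lambda_2\gtrsim p^2/b$. The indicator of one division gives the reverse inequality.

Hence the MLE is consistent as soon as each division plays $p^2\gg\log^2n$ outside games, whatever its size. The condition of Han et al. asks for $p^2\gg b\log^2n$. The MLE is rate-optimal when a fraction of order $(\log n)/b$ of all games are between divisions.

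## 5 Discussion

Theorems 1 and 5 identify the worst-case $\ell_\infty$ error of the regularized MLE in the parameters used by Li et al. (2022). Exactness refers to the worst graph with given parameters. A particular graph may be easier, and Corollary 2 captures part of that difference. We do not claim that the dependence on $\kappa_E$ is optimal. We also do not study estimators designed to remove $T_3$.

## A Appendix

Section A.1 proves deterministic estimates for electrical networks. Section A.2 proves the upper bounds and Section A.3 the lower bounds.

### A.1 Electrical estimates

Let $G\in\mathbb G(n,d,\lambda)$ carry weights $1\le w_e\le\omega$. Define
$$N=\frac nd,\quad s=\max\{1,\mu^{-1/2}\},\quad\sigma=\frac1d+\frac1\mu,\quad\bar R=\frac1d+\frac1{\mu s},\quad\tau=\frac{16}d.$$
Then $s\le N$, $\mu s=\max\{\mu,\sqrt\mu\}$, $\Lambda_1=\log(2+N/s)$ and $\bar R\le3/\sqrt\mu$. Also,
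$$\bar R=\sigma\ \text{ if }\mu\ge1;\qquad s\le\bar R\le2s\ \text{ and }\ s^2\le\sigma\le2s^2\ \text{ if }\mu<1.\tag{3}$$

Let $\mathcal L_w=\sum_ew_ex_ex_e^\top$ and $\mathcal D(g)=g^\top\mathcal L_wg$. The effective resistance
$$R_{ij}=x_{ij}^\top\mathcal L_w^\dagger x_{ij}=\sup_g\frac{(g_i-g_j)^2}{\mathcal D(g)}$$
is at most the graph distance. We write $R_e$ when $e=(i,j)$ is an edge.

If $g$ vanishes on at least $n/2$ vertices, then $(\sum_ig_i)^2/n\le\|g\|_2^2/2$. Therefore
$$\|g\|_2^2\le2\mathcal D(g)/\lambda.\tag{4}$$

**Lemma 7.** *Let $X\subseteq S$, and suppose every vertex of $S$ is within resistance $\tau'\ge0$ of $X$. Then $\sum_{e\in E(S)}w_e(R_e-4\tau')_+\le|X|$. In particular, $\sum_{e\in E(S)}w_eR_e\le|S|$.*

*Proof.* Put $z_i=\mathcal L_w^{\dagger/2}\mathbf e_i$ and $z_e=\mathcal L_w^{\dagger/2}x_e$. Then $\|z_i-z_j\|^2=R_{ij}$ and $\sum_ew_ez_ez_e^\top\preceq I$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{z_x:x\in X\}$. For $e\in E(S)$, the vector $z_e$ is within $2\sqrt{\tau'}$ of this span, so $\|Pz_e\|^2\ge R_e-4\tau'$. Finally, $\sum_ew_e\|Pz_e\|^2\le\operatorname{tr}P\le|X|$. ∎

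Call $X$ *separated* if $R_{xx'}>\tau$ for all distinct $x,x'\in X$.

**Lemma 8.** *A separated set has $|X|\le4N$. If, in addition, $g$ equals $u$ on $X$ and vanishes on at least $n/2$ vertices, then $|X|u^2\le16\sigma\mathcal D(g)$.*

*Proof.* Call a neighbor of $x\in X$ *private* if it lies outside $X$ and has no other neighbor in $X$. We claim that there are at least $d|X|/4$ private neighbors in total. This is clear if $|X|\le1$.

Otherwise, consider the Schur complement of $\mathcal L_w$ on $X$. It is the Laplacian of a network with conductances $c_{xx'}$ and the same effective resistances. Its weighted degree at $x$ is
$$C_x=\min\{\mathcal D(f):f_x=1,\ f=0\text{ on }X\setminus\{x\}\}.$$
Foster's (1949) identity states that $\sum_{\{x,x'\}}c_{xx'}R_{xx'}=|X|-1$. Hence $\sum_xC_x\le2|X|/\tau$.

Each non-private neighbor of $x$ gives a path of length at most two from $x$ to $X\setminus\{x\}$. These paths are edge-disjoint, and each contributes at least $1/2$ to $\mathcal D(f)$. So $x$ has at most $2C_x$ non-private neighbors. Their total over $x$ is at most $4|X|/\tau=d|X|/4$, which proves the claim. In particular, $d|X|/4\le n$.

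For a private neighbor $j$ of $x$, we have $u^2\le2(g_x-g_j)^2+2g_j^2$. Summing and using (4) gives $d|X|u^2/4\le(2+4/\lambda)\mathcal D(g)$. ∎

Call $v\in\mathbb R^n$ *admissible* if
$$\sum_{e\in\partial\{v>u\}}w_e|\nabla_ev|\le1\quad\text{for every }u\in\mathbb R.$$
The same bound then holds for the sets $\{v\ge u\}$. Admissibility is preserved by adding constants, changing sign and taking positive parts.

**Lemma 9.** *If $z\ge0$ is admissible and has $k$ positive entries, then $\sum_ew_e|\nabla_ez|\le3+10\omega k/d$.*

*Proof.* Assume $k\ge1$. Choose $0=u_0<\dots<u_q=\max z$ as follows. Let $u_j$ be the $(\lfloor d/2\rfloor+1)$-th smallest entry above $u_{j-1}$, counted with multiplicity, or $\max z$ if there is no such entry. Then $q\le1+2k/d$, and each block $B_j=\{i:u_{j-1}<z_i<u_j\}$ has at most $d/2$ elements.

For $i\in B_j$, put $\zeta_i=\min\{z_i-u_{j-1},u_j-z_i\}$. At least $d/2$ edges at $i$ leave $B_j$. Each has $|\nabla_ez|\ge\zeta_i$ and lies in $\partial\{z>u_{j-1}\}$ or $\partial\{z\ge u_j\}$. Hence $\sum_{i\in B_j}\zeta_i\le4/d$.

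To these two cuts add the cut at the midpoint of $(u_{j-1},u_j)$. The edges in all $3q$ cuts contribute at most $3q$. Any other edge with nonzero gradient joins two vertices $i,i'$ in the same half of one block, and so has $|\nabla_ez|\le\zeta_i+\zeta_{i'}$. Since $G$ is simple, these edges contribute at most $\omega\sum_j|B_j|\cdot4/d\le4\omega k/d$. ∎

**Proposition 10.** *Every admissible $v$ satisfies:*

*(a) $\operatorname{osc}(v)\le32\bar R$;*

*(b) $\min_a\|v-a\mathbf 1\|_1\lesssim\Lambda_1/\lambda$;*

*(c) $\sum_ew_eR_e|\nabla_ev|\lesssim\bar R\Lambda_1+\Lambda_2/\sqrt\mu$.*

Part (b), with $\log n$ in place of $\Lambda_1$, is Lemma 2 of Han et al. (2026). The first inequality in (5) below follows their argument.

*Proof.* Subtract a median and treat the positive and negative parts separately. We may thus assume that $v\ge0$ vanishes on at least $n/2$ vertices. For (a), we must then show $\max v\le16\bar R$.

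Let $S_u=\{v>u\}$, and let $\nu(u)$ be the largest size of a separated subset of $S_u$. For $0\le a<b$, let $v^{a,b}$ be $v$ clipped to $[a,b]$. Then
$$\mathcal D(v^{a,b})\le\sum_ew_e|\nabla_ev||\nabla_ev^{a,b}|=\int_a^b\sum_{e\in\partial S_u}w_e|\nabla_ev|\,du\le b-a.$$
Applying (4) and Lemma 8 to $v^{0,u}$ gives
$$|S_u|\le\min\Big\{n,\frac2{\lambda u}\Big\},\qquad\nu(u)\le\min\Big\{4N,\frac{16\sigma}u\Big\}.\tag{5}$$

*Part (a).* Since $\nu(u)\ge1$ for $u<\max v$, we have $\max v\le16\sigma$. This settles the case $\mu\ge1$.

Let $\mu<1$. Take a shortest path $i_0,\dots,i_k$ from a maximizer of $v$ to the complement of $S_s$. The closed neighborhoods of those $i_0,i_3,i_6,\dots$ with index at most $k-2$ are disjoint and lie in $S_s$. So $k\le1+3|S_s|/d\le1+6s$. Admissibility gives $|\nabla_ev|\le1$ on every edge. Hence $\max v\le s+k\le8s$.

*Part (b).* Put $U=8/(\mu s)$. By (5),
$$\int_0^U|S_u|\,du\le\frac2\lambda\big(1+\log(4N/s)\big).$$
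If $\mu<1$, then $\max v\le U$ and we are done. If $\mu\ge1$, then $|S_U|\le d/4$, so each vertex of $S_U$ has at least $d/2$ neighbors outside it. Admissibility then gives $\sum_i(v_i-U)_+\le2/d\le4/\lambda$.

*Part (c).* For a set $F$ of edges, let $r_F=\max_{e\in F}R_e$ and
$$J(a,b)=\sum_{e\in F}w_eR_e|\nabla_ev^{a,b}|.$$
This quantity is additive over adjacent intervals. Edges in $\partial S_a$ contribute at most $r_F$. Applying Cauchy-Schwarz to the edges in $E(S_a)$ gives
$$J(a,b)\le r_F+\Big(b\,r_F\sum_{e\in F\cap E(S_a)}w_eR_e\Big)^{1/2}.\tag{6}$$

First take $F=\{e:R_e>8\tau\}$. Every vertex of $S_a$ is within resistance $\tau$ of a largest separated subset of $S_a$. By Lemma 7, the sum in (6) is at most $2\nu(a)$.

The unit-current voltage $\mathcal L_w^\dagger x_{ij}$ is admissible, as one sees by summing its defining equation over a level set. Part (a) therefore gives
$$R_{ij}\le32\bar R\quad\text{for all }i,j.\tag{7}$$
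So $r_F\le\min\{1,32\bar R\}$, and (3) yields $r_F\sigma\lesssim\bar R^2$. By (5) and (6), both $J(0,\sigma/N)$ and every $J(u,2u)$ are $O(\bar R)$. Since $\bar R/\sigma\le2/s$, it takes $O(\Lambda_1)$ doublings to pass from $\sigma/N$ to $16\bar R$. These edges contribute $O(\bar R\Lambda_1)$.

Now take $F=\{e:R_e\le8\tau\}$. Then $r_F\le128/d$, and the sum in (6) is at most $|S_a|$ by Lemma 7. Put $u_0=1/(n\lambda)$. By (5) and (6), both $J(0,u_0)$ and every $J(u,2u)$ are $O(\mu^{-1/2})$.

For $u\ge u_1:=\omega/(d\sqrt\mu)$, apply Lemma 9 to $(v-u)_+$. This gives
$$J(u,\infty)\le\frac{128}d\Big(3+\frac{20\omega}{\mu u}\Big)\lesssim\mu^{-1/2}.$$
We may therefore stop doubling once $\min\{u_1,16\bar R\}$ is reached. We have $u_1/u_0=\omega n\sqrt{\lambda/d^3}$ and $16\bar R/u_0\le48n$, so $O(\Lambda_2)$ doublings suffice. These edges contribute $O(\Lambda_2/\sqrt\mu)$. ∎

### A.2 Proofs for Section 2

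**The surrogate.** Put
$$\pi_e=\psi(\nabla_e\theta^*),\quad w_e=4\omega\pi_e(1-\pi_e)\in[1,\omega],\quad M=\frac L{4\omega},\quad\varrho=4\omega\rho.$$
Then $\mathcal I=M\mathcal L_w$ and $\Omega_{ij}=R_{ij}/M$. For $|u|\le1/8$, let
$$\phi_e(u)=\frac{\psi(\nabla_e\theta^*+u)-\pi_e}{\pi_e(1-\pi_e)},$$
and extend $\phi_e$ affinely to a $C^1$ function on $\mathbb R$. Because $|\psi''|\le\psi'$,
$$\phi_e(0)=0,\qquad\tfrac12\le\phi_e'\le2,\qquad|\phi_e(u+h)-\phi_e(u)-\phi_e'(u)h|\le h^2.\tag{8}$$

Index the individual outcomes $y_\alpha\in\{0,1\}$ by $\alpha=(e,l)$. Let $\delta=\delta(y)\perp\mathbf 1$ solve
$$\sum_ew_e\phi_e(\nabla_e\delta)x_e+\varrho(\delta+\theta^*)=\xi:=\frac1M\sum_{\alpha=(e,l)}(y_\alpha-\pi_e)x_e.\tag{9}$$
This is the stationarity equation of a strongly convex function on $\mathbf 1^\perp$, so it has exactly one solution. For vectors of oscillation at most $1/8$, it coincides with the stationarity equation of (2) at $\theta^*+\delta$. The objective (2) is strictly convex on $\mathbf 1^\perp$. Consequently,
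$$\hat\theta_\rho-\theta^*=\delta\quad\text{whenever either side has oscillation at most }1/8.\tag{10}$$

**Lemma 11.** *Let $H=\sum_ea_ew_ex_ex_e^\top+\varrho I$ with all $a_e\in[1/2,2]$, viewed as an operator on $\mathbf 1^\perp$. For $i\ne j$, let $v=H^{-1}x_{ij}$. Then $v/2$ is admissible, $\mathcal D(v)\le4R_{ij}$ and $\operatorname{osc}(v)\le2R_{ij}$.*

*Proof.* Summing $Hv=x_{ij}$ over an upper level set $S$ gives
$$\sum_{e\in\partial S}a_ew_e|\nabla_ev|+\varrho\sum_{k\in S}v_k=\mathbf 1_{i\in S}-\mathbf 1_{j\in S}.$$
The second sum is nonnegative because $v\perp\mathbf 1$. This proves admissibility.

If $S$ is the set of maximizers, the left side is positive, so $i\in S$. By symmetry, $j$ is a minimizer. Hence
$$\tfrac12\mathcal D(v)\le v^\top Hv=v_i-v_j=\operatorname{osc}(v)\le\sqrt{R_{ij}\mathcal D(v)},$$
which gives the other two claims. ∎

**Lemma 12.** *Assume $M\ge256\bar R$, and let $Z=\delta_i-\delta_j$ with $i\neq j$. Then $\operatorname{Var}Z\le16R_{ij}/M$. For $0<t\le M/(4R_{ij})$,*
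$$\mathbb P\big(|Z-\mathbb EZ|>45\sqrt{tR_{ij}/M}\big)\le2e^{-t}.$$

*Proof.* **Step 1: a pointwise bound on the influences.** Fix $y$. Let $h^\alpha$ be the change in $\delta$ when outcome $\alpha=(e,l)$ is flipped. Put $r=\max_eR_e$, so that $r\le M/8$ by (7).

Subtracting the two versions of (9) gives $H_\alpha h^\alpha=\pm x_e/M$. Here $H_\alpha$ is as in Lemma 11, with secant slopes as coefficients. That lemma and the symmetry of $H_\alpha^{-1}$ give
$$\mathcal D(h^\alpha)\le4r/M^2,\qquad|h_i^\alpha-h_j^\alpha|\le2R_{ij}/M.\tag{11}$$

Next let $H$ have coefficients $a_f=\phi_f'(\nabla_f\delta(y))$. This matrix does not depend on $\alpha$. By (8),
$$Hh^\alpha=\pm x_e/M-\sum_fw_fq_{\alpha f}x_f,\qquad|q_{\alpha f}|\le(\nabla_fh^\alpha)^2.$$
Take the inner product with $v=H^{-1}x_{ij}$ and apply Cauchy-Schwarz:
$$|h_i^\alpha-h_j^\alpha|\le\frac{|\nabla_ev|}M+\mathcal D(h^\alpha)^{1/2}\Big(\sum_fw_f(\nabla_fv)^2(\nabla_fh^\alpha)^2\Big)^{1/2}.$$

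Define
$$V_{ij}=\sum_{\alpha=(e,l)}\pi_e(1-\pi_e)(h_i^\alpha-h_j^\alpha)^2,\qquad V_*=\max_{f\in E}V_f.$$
Use Minkowski's inequality, the identity $L\pi_e(1-\pi_e)=Mw_e$, (11) and $\mathcal D(v)\le4R_{ij}$. The result is
$$\sqrt{V_{ij}}\le2\sqrt{R_{ij}/M}+\frac4M\sqrt{rR_{ij}V_*}.$$
Maximizing over edges gives $\sqrt{V_*}\le2\sqrt{r/M}+\frac12\sqrt{V_*}$, so $V_*\le16r/M$. Substituting back,
$$V_{ij}\le16R_{ij}/M\quad\text{for every }y.$$

**Step 2: concentration.** The Efron-Stein inequality gives $\operatorname{Var}Z\le\mathbb EV_{ij}$. For the tail we use the entropy method (Boucheron et al., 2013, Chapters 4 and 6). A subscript $\alpha$ means that only $y_\alpha$ is averaged.

Let $|\gamma|\le M/(2R_{ij})$. By (11), flipping one outcome changes $\gamma Z$ by at most $1$. Tensorization of entropy, Jensen's inequality and the mean value theorem give
$$\operatorname{Ent}(e^{\gamma Z})\le\sum_\alpha\mathbb E\operatorname{Cov}_\alpha(\gamma Z,e^{\gamma Z})\le\exp(1)\,\gamma^2\,\mathbb E[V_{ij}e^{\gamma Z}]\le\frac{44R_{ij}}M\gamma^2\,\mathbb Ee^{\gamma Z}.$$
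So $\gamma^{-1}\log\mathbb Ee^{\gamma Z}$ has derivative at most $44R_{ij}/M$. Integrating gives $\log\mathbb Ee^{\gamma(Z-\mathbb EZ)}\le44\gamma^2R_{ij}/M$. Chernoff's bound with $\gamma=\pm\sqrt{tM/R_{ij}}$ completes the proof. ∎

**Proof of Theorem 1.** We have $(\Lambda_1+t)\bar R/M\lesssim(T_1+T_2)^2$. So Lemma 12 applies when $c$ is small.

**Step 1: the mean.** Let $m=\mathbb E\delta$. Taking expectations in (9) gives
$$\sum_ew_e\,\mathbb E\phi_e(\nabla_e\delta)\,x_e=-\varrho(m+\theta^*).\tag{12}$$
Expand $\phi_e$ at $\nabla_em$. By (8) and Lemma 12,
$$\mathbb E\phi_e(\nabla_e\delta)=a_e\nabla_em+\beta_e,\qquad a_e\in[\tfrac12,2],\quad|\beta_e|\le16R_e/M.\tag{13}$$
With these coefficients, (12) becomes the linear equation
$$Hm=-\sum_ew_e\beta_ex_e-\varrho\theta^*.\tag{14}$$

Take the inner product with $v=H^{-1}x_{ij}$. Since $\theta^*\perp\mathbf 1$ and $\|\theta^*\|_\infty\le\kappa$,
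$$|m_i-m_j|\le\frac{16}M\sum_ew_eR_e|\nabla_ev|+\varrho\kappa\min_a\|v-a\mathbf 1\|_1.$$
Lemma 11 and Proposition 10 now give
$$\operatorname{osc}(m)\lesssim\bar R\Lambda_1/M+T_3+T_4.\tag{15}$$
The right side is $O(\mathcal E(t))$.

**Step 2: chaining.** Let $k_0=\lfloor\log_2s\rfloor$. Let $X_0$ be a maximal separated set. For $1\le k\le k_0$, let $X_k$ be a maximal set with pairwise graph distances greater than $2^k$. Let $X_{k_0+1}$ be a single vertex.

We claim that $|X_k|\le6N2^{-k}$ for $0\le k\le k_0$. For $k=0$ this is Lemma 8. If $|X_k|=1$, it follows from $2^k\le N$. Otherwise, the balls of radius $2^{k-1}$ around the points of $X_k$ are disjoint. Each contains a geodesic of length $2^{k-1}$ from its center. The closed neighborhoods of every third vertex of that geodesic show that the ball has at least $d2^{k-1}/3$ vertices, which proves the claim.

Link every vertex to its nearest point of $X_0$ in resistance. Likewise link every point of $X_k$ to its nearest point of $X_{k+1}$. The first $n$ links have resistance at most $\tau$. The links leaving $X_k$ have resistance at most $32\bar R2^{k-k_0}$. For $k=k_0$ this is (7). For $k<k_0$ it follows from maximality and $2^{k_0}\le s\le\bar R$.

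Apply Lemma 12 to the first $n$ links at level $t+\log n$. Apply it to the links leaving $X_k$ at level
$$t_k=t+\log(6N2^{-k})+k_0-k\le t+\log(12N/s)+2(k_0-k).$$
All these levels are allowed when $c$ is small. The total failure probability is at most $2e^{-t}(1+\sum_{j\ge0}e^{-j})\le6e^{-t}$. On the complementary event $\mathcal A$, summing along chains gives
$$\operatorname{osc}(\delta-m)\lesssim\sqrt{\frac{t+\log n}{Md}}+\sum_{k=0}^{k_0}\sqrt{\frac{t_k\bar R2^{k-k_0}}M}\lesssim T_1+T_2.$$
Together with (15), this gives $\operatorname{osc}(\delta)\le C\mathcal E(t)\le1/8$. The $\ell_\infty$ bound follows from (10) and $\delta\perp\mathbf 1$.

**Step 3: the $\ell_2$ bound.** By Lemma 12 and (7),
$$\mathbb E\|\delta-m\|_2^2=\frac1n\sum_{i<j}\operatorname{Var}(\delta_i-\delta_j)\lesssim\frac{n\bar R}M.$$
Split the edges at $R_e=8\tau$. Lemmas 7 and 8 give $\sum_ew_eR_e^2\le8\tau n+8N\lesssim N$. Multiplying (14) by $m^\top$ and using $\|m\|_2^2\le\mathcal D(m)/\lambda$ yields
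$$\sqrt{\mathcal D(m)}\lesssim\sqrt N/M+\varrho\kappa\sqrt{n/\lambda}.$$
Hence $\|m\|_2\lesssim\sqrt n\,\mathcal E_0$. ∎

**Proof of Corollary 2.** Since $\bar R\le3/\sqrt\mu$, we have $\bar R\log n/M\lesssim\Delta$. So Lemma 12 applies, and (15) gives $\operatorname{osc}(m)\lesssim\Delta$. Use Lemma 12 with $t=7\log n$ for all pairs. With probability at least $1-n^{-5}$, the asserted bound holds for $\delta$. On that event $\operatorname{osc}(\delta)\lesssim\sqrt\Delta$, so (10) applies. ∎

**Proof of Remark 3.** Multiply $w_e$ by $L_e/L$. The variances of the outcomes on $e$ still sum to $Mw_e$. The bound $w_e\le\omega$ was used only through Lemma 9. Without that lemma, the last step of Proposition 10(c) continues doubling up to $16\bar R$, which takes $O(\log n)$ steps. ∎

### A.3 Proofs for Section 3

**A family of graphs.** Our construction is a variant of the stretched expanders used for hitting times by Oliveira and Peres (2019). For every $k\ge2$, there is a simple graph on $k$ nodes with degrees at most $4$ and algebraic connectivity at least a universal constant. For large $k$, take a random $4$-regular graph (Friedman, 2008; Bordenave, 2020). For small $k$, take a path. We call these graphs expanders.

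Fix positive integers $b,p,q,D,K$ with $b\ge2$, $p\le b$ and $Kbq2^D\le n/4$.

1. Form a rooted tree with depths $0,\dots,Dq-1$. A node at depth $j<Dq-1$ has two children if $q$ divides $j+1$, and one child otherwise. The tree thus has $D$ *stages*, each a union of paths with $q$ nodes.
2. Assign to each tree node $u$ a clique $Q_u$ of size between $b$ and $Kb$. This uses at most $n/4$ vertices.
3. Split the remaining $n'$ vertices into $\lfloor n'/b\rfloor$ cliques with sizes in $[b,2b)$, indexed by the nodes of an expander. Join the leaves of the tree to distinct expander nodes. Call the resulting graph of nodes the *skeleton*.
4. In each clique choose a set $P_u\subseteq Q_u$ of at least $p$ *ports*. For each skeleton edge $uu'$, join all of $P_u$ to all of $P_{u'}$.

The resulting graph has all degrees in $[b-1,12Kb]$.

**Lemma 13.** *This graph has $\lambda_2\ge p^2/(C_1Kbq^2)$ for a universal $C_1\ge1$.*

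*Proof.* Given $g\in\mathbb R^n$, let $F(u)$ be its average over $P_u$. Shift $g$ so that $F$ sums to zero over the expander nodes. By Jensen's inequality,
$$W:=\sum_{uu'\text{ in the skeleton}}(F(u)-F(u'))^2\le g^\top\mathcal Lg/p^2.$$
The sum of $F^2$ over the expander nodes is $O(W)$. Hence so is its sum over the leaves.

Let $A_j$ be the $\ell_2$ norm of $F$ at depth $j$. For $j<Dq-1$, let $\varepsilon_j$ be the $\ell_2$ norm of its increments between depths $j$ and $j+1$. Set $\varepsilon_{Dq-1}=A_{Dq-1}$. If nodes at depth $j$ have $k_j$ children, then $\sqrt{k_j}A_j\le A_{j+1}+\varepsilon_j$. Iterating,
$$A_j\le\sum_{l\ge j}2^{-\lfloor(l-j)/q\rfloor/2}\varepsilon_l.$$
Young's convolution inequality gives $\sum_jA_j^2\le16q^2\sum_l\varepsilon_l^2\lesssim q^2W$.

Inside the cliques, Jensen's inequality gives $\sum_u\sum_{i\in Q_u}(g_i-F(u))^2\le2g^\top\mathcal Lg/p$. Combining these bounds,
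$$\|g\|_2^2\lesssim(1/p+Kbq^2/p^2)\,g^\top\mathcal Lg.$$
Since $p\le b$, the lemma follows. ∎

We use two members of the family. In each, $D$ is the largest integer with $Kbq2^D\le n/4$. The constant $C_0$ is chosen large enough for both.

**Graph A.** Let $B=\lceil2C_1\rceil$, and take
$$K=1,\quad b=Bd,\quad q=\lceil s/(16B)\rceil,\quad p=\lceil s\sqrt{C_1B\mu}\rceil,$$
with exactly $p$ ports per clique. Since $1\le s\sqrt\mu\le\sqrt2\,d$, we have $p\le b$. Also $q\le s$. If $N\ge16B$, then $q\le N/(8B)$, so $D\ge1$. By Lemma 13 the graph lies in $\mathbb G_0$, and
$$q\asymp s,\qquad p^2\asymp\mu s^2,\qquad D\asymp\Lambda_1.\tag{16}$$

**Graph B.** Let $K$ be a universal integer, fixed in Step 5 below. Put $s'=\sqrt{d/\lambda}\ge2^{-1/2}$ and $B'=\lceil100C_1K\rceil$. Take $b=p=B'd$ and $q=5\lceil s'\rceil\le10s'$. All vertices are ports. Tree cliques at depths congruent to $0$ or $4$ modulo $5$ have size $Kb$, and the other tree cliques have size $b$.

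If $N/s'\ge80KB'$, then $D\ge1$. In that case the graph lies in $\mathbb G_0$ by Lemma 13, and $D\asymp\Lambda_2$.

**Proof of Theorem 5(i).** Use Graph A. Since $\psi'\le1/4$, we have $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le L\theta^\top\mathcal L\theta/8$.

We use the following form of the Le Cam and Fano bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose $k\ge1$ score vectors of range at most $1$ have divergence at most $c\log(k+1)$ from $\mathbb P_0$. Suppose also that these vectors and $0$ differ pairwise by at least $h\le1$ in oscillation. Then every estimator has risk $\gtrsim h$. Centering changes neither the laws nor the oscillations.

First take the $n$ vectors $h\mathbf e_i$. Each has $\theta^\top\mathcal L\theta\lesssim dh^2$, which allows $h\asymp\min\{1,T_1\}$.

Next consider the $2^{D-1}$ paths in the last stage. For each path, define a vector equal to $h\min\{j,q+1-j\}/\lceil q/2\rceil$ on its $j$-th clique, and zero elsewhere. These vectors have disjoint supports and maximum $h$. Each has $\theta^\top\mathcal L\theta\le8p^2h^2/q$. By (16), we may take
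$$h^2\asymp\min\{1,qD/(Lp^2)\}\asymp\min\{1,T_2^2\}.\qquad∎$$

**Proof of Theorem 5(ii).**

**Step 1: the upper bound.** Let $T=T_1+\dots+T_4$, which we may assume is small. For $\kappa\le1$, we have $\mathcal E(t)\lesssim\sqrt t\,T$. Integrating the tail bound of Theorem 1 over $1\le t\le c/T^2$ shows that the risk is at most $CT+6e^{-c/T^2}\lesssim T$.

**Step 2: reduction of the lower bound to the mean.** Put $A=T_1+T_2$ and $\Gamma=\min\{1,\max\{T_3,T_4\}\}$. Let $\epsilon_0$ be a small universal constant, chosen last. If $A\ge\epsilon_0\Gamma$, part (i) suffices. So assume $A<\epsilon_0\Gamma$.

Lemma 12 then applies on every graph of $\mathbb G$ when $\kappa\le1$. It gives $\operatorname{Var}(\delta_i-\delta_j)\lesssim\epsilon_0^2\Gamma^2$. It is enough to find an instance with
$$\operatorname{osc}(m)\ge c\Gamma-CA^2,\tag{17}$$
where $c,C$ do not depend on $\epsilon_0$. Indeed, Chebyshev's inequality then gives $\operatorname{osc}(\delta)\gtrsim\Gamma$ with probability at least $1/2$. By (10), the same holds for $\hat\theta_\rho-\theta^*$.

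In both instances below, the uncentered scores lie in $[-1,-1/2]$ on the tree cliques and equal $0$ elsewhere. Thus $\kappa\le1$, $w_e\le3$, $M\ge L/12$, $M\asymp L$ and $\varrho\asymp\rho$. After centering, $\theta^*\le-1/4$ on the tree cliques.

If $\|m\|_\infty>1/8$, then (17) already holds. We may therefore assume that $m+\theta^*\le-1/8$ on the tree cliques.

**Step 3: a path carrying nonnegative current.** Permuting the ports of one clique preserves the model. Hence $m$ is constant on each $P_u$. Also, $\nabla_e\delta$ has the same law for all edges $e$ above a given skeleton edge.

Orient the tree edges, and the edges from the leaves to the expander, away from the root. Define the *current* on such a skeleton edge as the sum of $w_e\mathbb E\phi_e(\nabla_e\delta)$ over the edges above it. Summing (12) over a tree clique shows that its outgoing current exceeds its incoming current by at least $\varrho b/8$.

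Start at the root, whose incoming current is zero. At each branching, follow the edge with the larger current. This gives a path through all $D$ stages. Along it, the edge leaving the $j$-th node of any stage carries current at least $j\varrho b/16\ge0$. By (13), every edge $e$ above this path satisfies
$$\mathbb E\phi_e(\nabla_e\delta)\ge0,\qquad\nabla_em\ge\tfrac12\mathbb E\phi_e(\nabla_e\delta)-32R_e/M.\tag{18}$$

**Step 4: the case $T_4\ge\Gamma/3$.** Use Graph A, with uncentered score $-1$ on the tree cliques. Above the $j$-th path edge of a stage, $\mathbb E\phi_e(\nabla_e\delta)\gtrsim j\rho b/p^2$. Summing (18) along the path and using (7) gives
$$\operatorname{osc}(m)\ge c\,\frac{\rho bDq^2}{p^2}-\frac{32Dq\min\{1,32\bar R\}}M.$$
By (16), the first term is of order $\rho\Lambda_1/\lambda=T_4$. If $\mu\ge1$ then $q=1$, and otherwise $q\le s\le\bar R$. So the second term is $O(\Lambda_1\bar R/M)=O(A^2)$. This proves (17).

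**Step 5: the case $T_4<\Gamma/3$.** Now $T_3\ge\Gamma$ and $\rho\le d$. If $N/s'<80KB'$, then $\Lambda_2\lesssim1$, and
$$\Gamma\le T_3\lesssim\frac1{L\sqrt\mu}\le\max\{T_2,T_2^2\}\le\epsilon_0\Gamma.$$
This is impossible for small $\epsilon_0$, so Graph B is available.

For $k=0,\dots,4$, give the cliques at depths congruent to $k$ modulo $5$ the uncentered score $-1/2-k/8$. Along the path of Step 3, from the root to the leaf, the scores repeatedly fall four times and then rise once.

*Falling edges.* Here $\nabla_e\theta^*=1/8$. Since $\psi$ is concave on $[0,\infty)$, the function $u-\phi_e(u)$ is convex on $\mathbb R$. Its value and derivative vanish at $0$, and its second derivative there is a positive universal constant. Therefore $u-\phi_e(u)\ge c\min\{u^2,1\}$. By the first inequality in (18),
$$\nabla_em\ge c\,\mathbb E\min\{(\nabla_e\delta)^2,1\}\ge0.\tag{19}$$

Take two vertices $i,i'$ in a clique at depth congruent to $2$. They have equal scores, the same closed neighborhood, and degree $3b-1$. Subtract their coordinates in (9). Using (8) and $\rho\le b$, we get
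$$|\xi_i-\xi_{i'}|\le Cb\,|\delta_i-\delta_{i'}|.$$

The variable $M(\xi_i-\xi_{i'})$ is a sum of order $Lb$ independent centered terms. Each is bounded by $2$ and has variance bounded below. Its second moment is therefore of order $Lb$, and its fourth moment is $O(L^2b^2)$. By the Paley-Zygmund inequality, $|\delta_i-\delta_{i'}|\ge c/\sqrt{Lb}$ with probability at least $c$.

Let $j$ be a vertex in the child clique. On this event, one of $|\delta_i-\delta_j|$ and $|\delta_{i'}-\delta_j|$ is at least $c/(2\sqrt{Lb})$. These two variables have the same law. So (19) gives
$$\nabla_em\ge\frac{c_1}{Lb}$$
above each path edge from depth $2$ to depth $3$ modulo $5$. The constant $c_1$ depends on neither $K$ nor $b$.

*Rising edges.* Each such edge lies in a complete subgraph on $2Kb$ vertices, so $R_e\le1/(Kb)$. By (18), $\nabla_em\ge-384/(KLb)$. We now fix $K=\lceil768/c_1\rceil$, which makes this at least $-c_1/(2Lb)$.

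The path has $Dq/5$ edges from depth $2$ to depth $3$ modulo $5$, and fewer rising edges. Summing along it,
$$\operatorname{osc}(m)\ge\frac{Dq}5\cdot\frac{c_1}{2Lb}\asymp\frac{\Lambda_2\sqrt{d/\lambda}}{Ld}=T_3\ge\Gamma.$$
This proves (17) and completes the proof. ∎
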